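\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypp}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{rmkk}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Act}{\mathcal{S}}
\newcommand{\mm}{\mathfrak{m}}
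\newcommand{\Db}{\overline{D}}
\newcommand{\ind}{\mathbf{1}}

\title{Exit times under fast random sampling and small noise:\\ a phase transition and sharp asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long a sample and hold feedback keeps a nonlinear system inside a safe region. The state is sampled along a renewal process sped up by a factor $n$, and is driven by uniformly elliptic white noise of intensity $\e$. The region is smooth and bounded, and the ideal closed loop flow enters it transversally and converges to a linearly stable equilibrium. When the logarithm of the tail of the sampling intervals is regularly varying with index $\alpha$, we prove a large deviation principle and an Arrhenius law, with an action that charges both the noise and the long sampling gaps. For $\alpha\le2$ the energy barrier equals that of continuous feedback once the rescaled sampling rate exceeds a finite critical value. If delay helps an optimal escape path somewhere, the critical value is positive, and it is infinite for $\alpha>2$. For intervals with an exponential moment, and $n\e^2\to\omega$ above the critical value, we go beyond logarithmic accuracy. The exit time is asymptotically exponential and sampling multiplies its mean by $e^{-M\Gamma/\omega}$. Here $M$ is the mean age of the renewal process and $\Gamma$ is an explicit integral, assumed to be the same along all optimal escape paths. When $\Gamma>0$, Poisson sampling preserves the mean exit time asymptotically if and only if $n\e^2\to\infty$.
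\end{abstract}

\section{Introduction}

A feedback loop is usually installed to keep the state of a plant in a safe region. If the plant is driven by nondegenerate noise, however weak, the state leaves the region sooner or later. The quality of the loop is then measured by the time this takes. For continuous feedback and noise of intensity $\e$, the theory of Freidlin and Wentzell \cite{FW} shows that the mean exit time grows like $e^{V_\circ/\e^2}$, where the barrier $V_\circ$ is the least energy that the noise must spend to push the state out. Day \cite{Day} showed that the exit time is asymptotically exponential.

A networked controller reads the state only at random instants and holds its output in between. This gives a second way to fail: the controller may receive no measurement for an unusually long time. Two kinds of rare events now compete, and they can also cooperate. In this article we determine how fast the state must be sampled if the loop is to remain as reliable as its continuous version.

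The stability of randomly sampled systems is a classical subject, see Kushner and Tobias \cite{KT} and the survey \cite{TCL}. For linear plants with Poisson sampling, Huff, Fiacchini and Gomes da Silva \cite{HFG} characterize stabilizability by matrix inequalities. Sun, Wang, Zhou, Lin and Mao \cite{SWZLM} treat nonlinear systems with periodic sampling and with noise that vanishes at the equilibrium. These results concern convergence to the equilibrium, and do not describe escape under persistent noise.

The joint limit of fast sampling and small noise was studied by Dhama and Pahlajani, for linear systems in \cite{DP1} and for nonlinear systems in \cite{DP2}. They consider periodic sampling, and prove laws of large numbers and central limit theorems on bounded time intervals. Dhama and Spiliopoulos \cite{DS} obtain bounds of this kind that are uniform in time.

Our starting point is the paper of Iyer and Kumar \cite{IK}, who replace the periodic clock by a renewal process with intervals $\xi_i/n$. Their model is
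\[
dY_t=c(Y_t,Y_{\pi(t)})\,dt+\e\sigma(Y_t)\,dW_t ,
\]
where $\pi(t)$ is the last sampling time. They find that sampling adds to the Gaussian fluctuations a drift proportional to $M/(n\e)$, where $M=\E\xi_1^2/(2\E\xi_1)$. Thus sampling is invisible in the fluctuations when $n\gg\e^{-1}$. They motivate their work by asking whether stability and performance survive the combination of random sampling and noise. Their theorems concern typical behavior on a fixed time interval, whereas the loss of stability takes an exponentially long time.

The closest work on that time scale concerns deterministic delays. Lipshutz \cite{Lip} proves logarithmic bounds on exit times for equations with a fixed delay. Schwartz, Billings, Carr and Dykman \cite{SBCD} compute, by formal perturbation theory, the first order change of the barrier caused by a small constant delay. The integral $\Gamma$ below is a correction of their type. In neither work is the delay itself a source of rare events.

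\subsection{The Novelty and Methods}

The results are easiest to see for the controlled integrator $dY_t=-kY_{\pi(t)}dt+\e\,dW_t$, with $k>0$ and Poisson sampling of rate $n$. Let $\zeta$ be the exit time from $(-1,1)$, starting at $0$, and let $n\e^2\to\omega$. Continuous feedback has barrier $k$. We shall prove that
\begin{equation}\label{eq:example}
\begin{aligned}
&\E\zeta\sim\frac{\sqrt\pi\,\e}{2k^{3/2}}\exp\Big(\frac{k}{\e^2}-\frac{k^2}{\omega}\Big)&&\text{if }k^2/2<\omega\le\infty,\\
&\limsup\e^2\log\E\zeta\le\sqrt{2\omega}<k&&\text{if }0\le\omega<k^2/2 .
\end{aligned}
\end{equation}
So reliability is decided at the rate $n\asymp\e^{-2}$, far above the rate $n\asymp\e^{-1}$ that decides the fluctuations, and there is a sharp transition on that scale.

We establish this picture for nonlinear systems in any dimension, under Hypotheses \ref{h:coef} and \ref{h:domain} (elliptic noise and a noncharacteristic domain attracted to one stable point). There are three parts. First, when $-\log\PP(\xi_1>x)$ is regularly varying with index $\alpha$, we prove an Arrhenius law in which the barrier is minimized jointly over the path and the set of sampling times. Second, we show that this barrier reaches $V_\circ$ at a finite rescaled sampling rate if $\alpha\le2$. If delay helps an optimal escape path somewhere, this fails for $\alpha>2$, so the Gaussian tail is the borderline. Third, for intervals with an exponential moment and $n\e^2$ above the transition, we compare the sampled and the ideal mean exit times. We find the limit of their ratio whenever $\Gamma$ is the same for all optimal paths. To our knowledge, these are the first exit time asymptotics for the model of \cite{IK}.

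The first part combines the weak convergence method \cite{BD}, a mixture argument in the spirit of \cite{Big}, and the cycle decomposition of \cite{FW}. Costs for long renewal intervals and for large jumps, similar to our cost for gaps, appear in \cite{LMZ,Gan}. The second part uses the geometric form of the action \cite{FW,HV}.

The third part is the hardest, because large deviation estimates have errors $e^{o(\e^{-2})}$ and we need an error $1+o(1)$. We use the exact mean exit time of the ideal diffusion to tilt the sampled system. Logarithmic transforms and Doob transforms are classical in exit problems \cite{Fle,LN}. The transform used here gives an exact identity that relates the two mean exit times through an exponential functional of one escape path. We control this functional near the equilibrium with an instability function for the tilted system, and we compute its limit by renewal averaging. The argument needs no smoothness of the quasipotential, no nondegeneracy of the optimal path, and no knowledge of the prefactor for the ideal diffusion.

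\subsection{Plan of the paper}
Section \ref{s:main} states the results and Section \ref{s:prelim} collects tools. Section \ref{s:ldp} proves the large deviation principle. Section \ref{s:arr} proves the Arrhenius law and the phase transition. Section \ref{s:sharp} proves the sharp asymptotics, and Section \ref{s:ex} derives \eqref{eq:example}.

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm and for the length of an interval. All limits are taken as $\e\searrow0$ with $n=n(\e)\to\infty$, possibly along a sequence, and estimates are asserted for small $\e$. The constant $C$ may change from line to line, but does not depend on $\e$, $n$ or the starting point. The Jacobian of $c$ in its second argument is $D_2c$.

\section{Problem Formulation, Assumptions and Main Results}\label{s:main}

Let $\xi_1,\xi_2,\dots$ be i.i.d.\ positive random variables with mean $\mu<\infty$, and let $W$ be an independent Brownian motion in $\R^d$. The sampling times are $\tau_0=0$ and $\tau_k=(\xi_1+\dots+\xi_k)/n$. Put $\pi(t)=\tau_k$ for $t\in[\tau_k,\tau_{k+1})$. We compare the sampled system with the ideal one:
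\begin{align}
dY_t&=c(Y_t,Y_{\pi(t)})\,dt+\e\sigma(Y_t)\,dW_t,\label{eq:Y}\\
dX_t&=b(X_t)\,dt+\e\sigma(X_t)\,dW_t,\qquad b(x):=c(x,x).\label{eq:X}
\end{align}
Let $\zeta$ and $\zeta_\circ$ be the exit times of $Y$ and $X$ from a set $D$. The starting point is $x$ under $\PP_x$, and is $0$ if no subscript is shown.

\begin{hypp}[Coefficients]\label{h:coef}
The map $c:\R^d\times\R^d\to\R^d$ is Lipschitz and $C^2$. The map $\sigma:\R^d\to\R^{d\times d}$ is bounded and Lipschitz, and $a=\sigma\sigma^\top$ is uniformly positive definite.
\end{hypp}

\begin{hypp}[Safe region]\label{h:domain}
The set $D\ni0$ is bounded, open and connected, with smooth boundary, and $b$ points strictly inward on $\partial D$. Moreover $b(0)=0$, the Jacobian of $b$ at $0$ is Hurwitz, and every solution of $\dot y=b(y)$ starting in $\Db$ converges to $0$.
\end{hypp}

This covers the linear model $c(y,z)=Ay-BKz$ whenever $A-BK$ is Hurwitz, with $D$, for instance, a sublevel set of a strict quadratic Lyapunov function.

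Put $H(x)=-\log\PP(\xi_1>x)$. For $\alpha\in(0,\infty)$ and $\kappa\in(0,\infty]$ we use two conditions, which bound the probability of a long interval from above and from below.
\begin{itemize}
\item[] $(\mathrm U_{\alpha,\kappa})$\quad $\limsup\e^2\log\big(n\PP(\xi_1>nh)\big)\le-\kappa h^\alpha$ for every $h>0$.
\item[] $(\mathrm L_{\alpha,\kappa})$\quad Either $\kappa=\infty$, or $H$ is regularly varying with index $\alpha$ and $\limsup\e^2H(n)\le\kappa$.
\end{itemize}
Both hold if $H$ is regularly varying with index $\alpha$ and $\e^2H(n)\to\kappa$, because then $\log n=o(H(n))$. For Poisson sampling of rate $n$ we have $\alpha=1$ and $\kappa=\lim n\e^2$. For bounded intervals both conditions hold with $\kappa=\infty$.

A \emph{schedule} on $[0,T]$ is a closed set $Z\subset[0,T]$ containing $0$ and $T$. Its \emph{gaps} are the components of $[0,T]\setminus Z$, and $\pi_Z(t)=\max(Z\cap[0,t])$. Schedules form a compact space $\mathcal K_T$ under the Hausdorff distance $d_H$. The full schedule $[0,T]$ represents continuous feedback, and the actual schedule is $Z^n=(\{\tau_k\}_{k\ge0}\cap[0,T])\cup\{T\}$. Define the action $I(Z,\varphi)=J(Z)+\Act(Z,\varphi)$ by
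\begin{equation}\label{eq:action}
J(Z)=\kappa\sum_{\text{gaps }G}|G|^\alpha,\qquad
\Act(Z,\varphi)=\frac12\int_0^T|u_t|^2dt,\quad\text{where}\quad
\dot\varphi_t=c(\varphi_t,\varphi_{\pi_Z(t)})+\sigma(\varphi_t)u_t .
\end{equation}
Here $\infty\cdot0=0$, and $\Act=\infty$ unless $\varphi$ is absolutely continuous.

\begin{theorem}[Large deviation principle]\label{t:ldp}
Assume Hypothesis \ref{h:coef} and let $Y_0=x_\e\to x$. Let $I_x(Z,\varphi)$ equal $I(Z,\varphi)$ if $\varphi_0=x$, and $\infty$ otherwise. On $\mathcal K_T\times C([0,T];\R^d)$,
\begin{align*}
\limsup\e^2\log\PP_{x_\e}\big((Z^n,Y)\in E\big)&\le-\inf_EI_x&&\text{for closed $E$, under }(\mathrm U_{\alpha,\kappa}),\\
\liminf\e^2\log\PP_{x_\e}\big((Z^n,Y)\in E\big)&\ge-\inf_EI_x&&\text{for open $E$, under }(\mathrm L_{\alpha,\kappa}).
\end{align*}
Under both conditions, $I_x$ is a good rate function.
\end{theorem}

The barrier of the sampled system is
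\begin{equation}\label{eq:V}
V_\alpha(\kappa)=\inf\{I(Z,\varphi):\ T>0,\ Z\in\mathcal K_T,\ \varphi_0=0,\ \varphi_T\notin D\}.
\end{equation}
For $\kappa=\infty$ it is the Freidlin--Wentzell barrier $V_\circ$ of \eqref{eq:X}. Always $V_\alpha(\kappa)\le V_\circ$.

\begin{theorem}[Arrhenius law]\label{t:arr}
Assume Hypotheses \ref{h:coef} and \ref{h:domain}.
\begin{enumerate}
\item[(a)] Under $(\mathrm U_{\alpha,\kappa})$, $\PP(\e^2\log\zeta\le V_\alpha(\kappa)-\eta)\to0$ for every $\eta>0$.
\item[(b)] Under $(\mathrm L_{\alpha,\kappa})$, $\limsup\e^2\log\E\zeta\le V_\alpha(\kappa)$.
\end{enumerate}
Under both conditions, $\e^2\log\E\zeta\to V_\alpha(\kappa)$, and $\e^2\log\zeta\to V_\alpha(\kappa)$ in probability.
\end{theorem}

An \emph{instanton} is a path $\varphi:(-\infty,0]\to\Db$ with $\varphi_{-\infty}=0$ and $\varphi_0\in\partial D$, such that $\dot\varphi=b(\varphi)+\sigma(\varphi)u$ with $\frac12\int|u|^2=V_\circ$. These are the optimal escape paths of the ideal system. For an instanton put
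\begin{equation}\label{eq:gamma}
P_t=a(\varphi_t)^{-1}\big(\dot\varphi_t-b(\varphi_t)\big),\qquad
\gamma_t=-P_t\cdot D_2c(\varphi_t,\varphi_t)\dot\varphi_t,\qquad
\Gamma(\varphi)=\int_{-\infty}^0\gamma_t\,dt .
\end{equation}
A short delay at time $t$ helps the escape when $\gamma_t>0$. By Lemma \ref{l:compact}, instantons exist and $\Gamma$ is bounded on them. Let $\Gamma_-$ and $\Gamma_+$ be its infimum and supremum. Define
\[
\kappa_c(\alpha)=\inf\{\kappa\in(0,\infty):V_\alpha(\kappa)=V_\circ\},\qquad\inf\emptyset=\infty .
\]
A \emph{$\delta$-blackout} is an open interval in $[0,\infty)$ of length $\delta$ that contains no sampling time.

\begin{theorem}[Phase transition]\label{t:phase}
Assume Hypotheses \ref{h:coef} and \ref{h:domain}.
\begin{enumerate}
\item[(a)] The function $V_\alpha$ is positive, concave and nondecreasing on $(0,\infty)$. It is smaller than $V_\circ$ below $\kappa_c(\alpha)$ and equal to $V_\circ$ above it.
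\item[(b)] If $\alpha\le2$, then $\kappa_c(\alpha)<\infty$.
\item[(c)] If some instanton has $\gamma>0$ on a set of positive measure, then $\kappa_c(\alpha)>0$ for every $\alpha$, and $\kappa_c(\alpha)=\infty$ for $\alpha>2$.
\item[(d)] Let $\kappa<\kappa_c(\alpha)$, and assume $(\mathrm U_{\alpha,\kappa})$ and $(\mathrm L_{\alpha,\kappa})$. There are $\delta,T>0$ such that, with probability tending to one, $[\zeta-T,\zeta]$ contains a $\delta$-blackout.
\item[(e)] Let $\kappa_c(\alpha)<\kappa<\infty$, and assume $(\mathrm U_{\alpha,\kappa})$. For all $\delta,j>0$, with probability tending to one, $[\zeta-\e^{-j},\zeta]$ contains no $\delta$-blackout.
\end{enumerate}
\end{theorem}

Above the transition, the Arrhenius law cannot tell the two systems apart. The next theorem does.

\begin{theorem}[Sharp asymptotics]\label{t:sharp}
Assume Hypotheses \ref{h:coef} and \ref{h:domain}. Suppose that $\lambda:=\sup\{\theta:\E e^{\theta\xi_1}<\infty\}\in(0,\infty]$ and that $n\e^2\to\omega\in(0,\infty]$. Put $M=\E\xi_1^2/(2\mu)$.
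\begin{enumerate}
\item[(a)] We have $\limsup\E\zeta/\E\zeta_\circ\le e^{-M\Gamma_-/\omega}$.
\item[(b)] If $\lambda\omega>\kappa_c(1)$, then $\liminf\E\zeta/\E\zeta_\circ\ge e^{-M\Gamma_+/\omega}$.
\item[(c)] Suppose that $\lambda\omega>\kappa_c(1)$, and that $\Gamma_-=\Gamma_+$ or $\omega=\infty$. Then, with $\Gamma=\Gamma_+$,
\[
\frac{\E\zeta}{\E\zeta_\circ}\to e^{-M\Gamma/\omega},\qquad\text{and}\qquad\PP(\zeta>t\,\E\zeta)\to e^{-t}\quad\text{for all }t\ge0 .
\]
\end{enumerate}
\end{theorem}

The equality $\Gamma_-=\Gamma_+$ holds if the instanton is unique, or unique up to symmetries of the system. Since $\kappa_c(1)<\infty$, the condition $\lambda\omega>\kappa_c(1)$ is automatic if $\lambda=\infty$ or $\omega=\infty$.

\begin{corollary}[Poisson sampling]\label{c:poisson}
Assume Hypotheses \ref{h:coef} and \ref{h:domain}, Poisson sampling of rate $n$, and $\Gamma_-=\Gamma_+=\Gamma>0$. Then $0<\kappa_c(1)<\infty$. If $n\e^2\to\omega\in[0,\infty]$, then
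\[
\limsup\e^2\log\frac{\E\zeta}{\E\zeta_\circ}<0\quad\text{for }\omega<\kappa_c(1),\qquad\quad
\frac{\E\zeta}{\E\zeta_\circ}\to e^{-\Gamma/\omega}\quad\text{for }\omega>\kappa_c(1).
\]
For arbitrary $n(\e)\to\infty$, we have $\E\zeta\sim\E\zeta_\circ$ if and only if $n\e^2\to\infty$.
\end{corollary}

\begin{proof}
Here $H(x)=x$ and $\lambda=M=1$. The bounds on $\kappa_c(1)$ are Theorem \ref{t:phase}(b) and (c). For $\omega<\kappa_c(1)$ apply Theorem \ref{t:arr}(b) with $\kappa\in(\omega,\kappa_c(1))$, and Theorem \ref{t:FW} below. For $\omega>\kappa_c(1)$ apply Theorem \ref{t:sharp}(c). For the last assertion, pass to subsequences along which $n\e^2$ converges, and use Theorem \ref{t:sharp}(a) when $\omega=\kappa_c(1)$.
\end{proof}

\begin{rmkk}
We do not determine the prefactor of $\E\zeta$ at or below the transition, when $n\e^2\to0$, or when $\xi_1$ has no exponential moment. Degenerate noise and exit through a saddle point are outside our hypotheses.
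\end{rmkk}

\section{Preliminaries}\label{s:prelim}

\subsection{Classical Results from Literature}

\begin{theorem}[{\cite[Chapter 4]{FW}, \cite[Theorem 5.7.11]{DZ}}]\label{t:FW}
Under Hypotheses \ref{h:coef} and \ref{h:domain}, $\e^2\log\E\zeta_\circ\to V_\circ\in(0,\infty)$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 4.4]{BD}}]\label{t:BD}
Let $\Phi^\e$, $\e\ge0$, be measurable maps of $C([0,T];\R^d)$ into itself. For every closed ball of $L^2([0,T];\R^d)$ centered at $0$, with its weak topology, assume the following. The image of the ball under $u\mapsto\Phi^0(\int_0^\cdot u)$ is compact. Whenever adapted processes $u^\e$ with values in the ball converge in law to $u$, $\Phi^\e(\e W+\int_0^\cdot u^\e)$ converges in law to $\Phi^0(\int_0^\cdot u)$. Then $\Phi^\e(\e W)$ satisfies the large deviation principle with speed $\e^{-2}$ and good rate function $\varphi\mapsto\inf\{\frac12\|u\|_{L^2}^2:\varphi=\Phi^0(\int_0^\cdot u)\}$.
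\end{theorem}

The following estimates come from the Krylov--Safonov Harnack inequality, the local $W^{2,q}$ estimates and the Sobolev embedding.

\begin{theorem}[{\cite[Theorems 9.11, 9.13 and Corollary 9.25]{GT}}]\label{t:ell}
Let $L$ be a uniformly elliptic second order operator in nondivergence form, with bounded coefficients and Lipschitz leading coefficients.
\begin{enumerate}
\item[(a)] If $G>0$ is $C^2$ and $LG=0$ on $\{|y|<\theta\}$, then $|\nabla G(0)|\le CG(0)$.
\item[(b)] If $O$ is a smooth domain and $G\in C^2(\overline O)$ vanishes on $\partial O$, then
\[\sup_{O\cap\{|y|<1\}}|\nabla G|\le C\sup_{O\cap\{|y|<2\}}(|G|+|LG|).\]
\end{enumerate}
The constants depend only on $d$, $\theta$, the bounds on the coefficients in the ball concerned, and the local $C^2$ bounds on $\partial O$.
\end{theorem}

\subsection{Key estimates}

Let $\HH_k$ be generated by $\xi_1,\dots,\xi_k$ and by $W$ up to time $\tau_k$. Given $\HH_k$, the system after $\tau_k$ is a fresh copy started at $Y_{\tau_k}$. The same holds if $k$ is an $(\HH_k)$-stopping time. We call this the \emph{restart property}.

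Put $\nu_t=\#\{k\ge0:\tau_k<t\}$. Let $S$ be a constant, a hitting time of $Y$, or a minimum of such times. Then $\{k<\nu_S\}\in\HH_k$, which gives Wald's identity in the form
\begin{equation}\label{eq:wald}
\E_x\sum_{k<\nu_S}\eta_{k+1}=\E_x\sum_{k<\nu_S}\E_x[\eta_{k+1}\mid\HH_k]\qquad\text{for random variables }\eta_k\ge0 .
\end{equation}
Since $\sum_{k<\nu_S}(\xi_{k+1}\wedge1)\le nS+1$, it follows that
\begin{equation}\label{eq:count}
\E_x\nu_S\le C(n\E_xS+1).
\end{equation}
In the rest of this section both hypotheses are assumed.

\begin{lemma}\label{l:N}
There is $N\in C^2(\R^d)$ such that $C^{-1}|x|^2\le N\le C|x|^2$, $|\nabla N|\le C|x|$ and $b\cdot\nabla N\le-|x|^2$ on $\Db$. Consequently, if $\varphi$ stays in $\Db$ and $\dot\varphi=c(\varphi,\psi)+\sigma(\varphi)u$, then
\begin{equation}\label{eq:N}
\frac{d}{dt}N(\varphi_t)\le-\frac12|\varphi_t|^2+C|u_t|^2+C|\varphi_t-\psi_t|^2 .
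\end{equation}
\end{lemma}

\begin{proof}
Let $y_t(x)$ be the flow of $b$. It contracts exponentially near $0$ and attracts $\Db$ uniformly, so there is $T_0$ with $|y_{T_0}(x)|^2\le|x|^2/2$ on $\Db$. Take $N(x)=2\int_0^{T_0}|y_t(x)|^2dt$. Then $b\cdot\nabla N=2(|y_{T_0}(x)|^2-|x|^2)$. The other bounds hold because $b$ is Lipschitz and $b(0)=0$. Young's inequality gives \eqref{eq:N}.
\end{proof}

We shall often use two operations on pairs $(Z,\varphi)$. Truncation at a time $t$, with schedule $(Z\cap[0,t])\cup\{t\}$, does not increase the action. Hence paths in \eqref{eq:V} may be stopped when they first reach $\partial D$. Also, a path starting at $x\in\Db$ can be preceded by the segment from $0$ to $x$, run at unit speed with the full schedule. This costs at most $C|x|$, so
\begin{equation}\label{eq:prefix}
I(Z,\varphi)\ge V_\alpha(\kappa)-C|\varphi_0|\qquad\text{if $\varphi_0\in\Db$ and $\varphi$ visits $\R^d\setminus D$.}
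\end{equation}

\begin{lemma}\label{l:compact}
Let $\varphi^j:(-\infty,0]\to\Db$ be continuous with $\varphi^j_0\in\partial D$, and let $\frac12\|u^j\|^2_{L^2(-\infty,0)}\to V_\circ$. Suppose that
\[
\varphi^j_t-\varphi^j_s-\int_s^t\big(b(\varphi^j)+\sigma(\varphi^j)u^j\big)\to0
\]
locally uniformly in $(s,t)$. Then, along a subsequence, $\varphi^j$ converges locally uniformly to an instanton, and $u^j$ converges strongly in $L^2(-\infty,0)$ to its control $u$. Moreover instantons exist, and $\int|\gamma|\le C$ for all of them.
\end{lemma}

\begin{proof}
By the Arzel\`a--Ascoli theorem and weak compactness, we may assume that $\varphi^j\to\varphi$ locally uniformly and $u^j\to u$ weakly. Then $\dot\varphi=b(\varphi)+\sigma(\varphi)u$ and $\frac12\|u\|^2\le V_\circ$. By \eqref{eq:N}, $\|\varphi\|_{L^2}\le C$. As $\varphi$ is uniformly continuous, $\varphi_{-\infty}=0$. Now \eqref{eq:prefix} with $\kappa=\infty$ gives $\frac12\|u\|^2\ge V_\circ$. So $\varphi$ is an instanton, the norms converge, and the convergence of $u^j$ is strong. For existence, apply this to a minimizing sequence for $V_\circ$, shifted in time and extended by $0$. Finally, every instanton has $\|\varphi\|_{L^2}\le C$ and $|\gamma|\le C|u|(|\varphi|+|u|)$.
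\end{proof}

\section{Proof of the Large Deviation Principle}\label{s:ldp}

We treat the sampling and the noise in two separate lemmas, and then combine them.

\begin{lemma}\label{l:sched}
Let $Z\in\mathcal K_T$. Under $(\mathrm U_{\alpha,\kappa})$,
\[\lim_{\eta\to0}\limsup\e^2\log\PP(d_H(Z^n,Z)<\eta)\le-J(Z).\]
Under $(\mathrm L_{\alpha,\kappa})$, $\liminf\e^2\log\PP(d_H(Z^n,Z)<\eta)\ge-J(Z)$ for every $\eta>0$.
\end{lemma}

\begin{proof}
Take finitely many gaps of $Z$, with lengths $h_1,\dots,h_m$ from left to right, and let $\eta<\min_ih_i/3$. Suppose $d_H(Z^n,Z)<\eta$. Each of these gaps, shortened by $\eta$ at both ends, contains no sampling time. Any two of the shortened gaps are separated by a sampling time. So there are $k_1<\dots<k_m$ with $\tau_{k_i}<T$ and $\xi_{k_i+1}>n(h_i-3\eta)$. Sum over $k_m$, then over $k_{m-1}$, and so on, using independence and \eqref{eq:count}. The probability is at most
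\[
\prod_{i=1}^mCn\,\PP\big(\xi_1>n(h_i-3\eta)\big).
\]
Apply $(\mathrm U_{\alpha,\kappa})$, let $\eta\to0$, and exhaust the gaps of $Z$. This proves the upper bound.

For $Z=[0,T]$ the lower bound follows from the law of large numbers. This settles the case $\kappa=\infty$. Let $\kappa<\infty$. By filling the short gaps and slightly shrinking the others, we can approximate $Z$ without increasing $J$. So we may assume that $Z$ has finitely many gaps $(t_i,t_i+h_i)$, listed from left to right, with disjoint closures in $(0,T)$. Put $k_i=\lfloor n(t_i-\sum_{l<i}h_l)/\mu\rfloor$. For fixed $\eta'>0$, the event that $\xi_{k_i}/n\in(h_i,h_i+\eta']$ for all $i$ has probability
\[
\prod_i\Big(e^{-H(nh_i)}-e^{-H(n(h_i+\eta'))}\Big)\ge e^{-(J(Z)+o(1))/\e^2},
\]
by regular variation. The other $\xi_k$ are independent of this event and obey the functional law of large numbers. Hence, if $\eta'$ is small, the conditional probability that $d_H(Z^n,Z)<\eta$ tends to one.
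\end{proof}

\begin{lemma}\label{l:cond}
Let $Z_\e\to Z$ be deterministic schedules and let $x_\e\to x$. The solution of \eqref{eq:Y} with $\pi=\pi_{Z_\e}$ and $Y_0=x_\e$ satisfies the large deviation principle with speed $\e^{-2}$. Its good rate function is $\Act(Z,\varphi)$ if $\varphi_0=x$, and $\infty$ otherwise.
\end{lemma}

\begin{proof}
We have $\pi_{Z_\e}(t)\to\pi_Z(t)$ if $t$ lies in a gap of $Z$, and also if $t$ is a limit of smaller points of $Z$. This covers all but countably many $t$. Let $u^\e\to u$ be controls as in Theorem \ref{t:BD}, and add $\sigma(Y)u^\e$ to the drift. Since $\sigma$ is bounded, Gronwall's inequality shows that the controlled solutions are tight, and their stochastic integral terms tend to zero. By Skorokhod representation and dominated convergence, every joint limit point $(\varphi,u)$ solves the equation in \eqref{eq:action} with $\varphi_0=x$. That equation has a unique solution, by Gronwall's inequality. The same argument without noise shows that the solution depends continuously on $u$ in the weak topology of a ball. So Theorem \ref{t:BD} applies.
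\end{proof}

\begin{proof}[Proof of Theorem \ref{t:ldp}]
Lemma \ref{l:cond} holds along every sequence $Z_\e\to Z$. By a diagonal argument, its bounds for a fixed ball of paths hold uniformly over schedules within distance $\eta$ of $Z$, with an error that vanishes as $\eta\to0$. Condition on $Z^n$, which is independent of $W$, and multiply by the bounds of Lemma \ref{l:sched}. This gives the upper and the lower bound $-I_x(Z,\varphi)$ for shrinking neighborhoods of $(Z,\varphi)$. The lower bound for open sets and the upper bound for compact sets follow.

Each coordinate of $\int\sigma(Y)dW$ is a Brownian motion run with a uniformly Lipschitz clock. So $\e\int\sigma(Y)dW$ is exponentially tight, and by Gronwall's inequality so is $Y$. Since $\mathcal K_T$ is compact, the upper bound extends to closed sets. When both local bounds hold, $I_x$ is a good rate function by \cite[Theorem 4.1.11 and Lemma 1.2.18]{DZ}.
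\end{proof}

Because $x_\e\to x$ is arbitrary, Theorem \ref{t:ldp} also gives bounds that are uniform over compact sets of starting points. We use it in this form below.

\section{Proof of the Arrhenius Law and the Phase Transition}\label{s:arr}

\subsection{The Cycle Decomposition: Proof of Theorem \ref{t:arr}}

Fix a small $\rho>0$. Let $\varsigma$ be the first sampling time $t>1$ at which $|Y_t|<\rho$. We call $[0,\varsigma]$ the first \emph{cycle}, and define later cycles by restarting.

\begin{lemma}\label{l:linger}
Assume $(\mathrm U_{\alpha,\kappa})$. For all $\rho,L>0$ there is $T$ such that $\sup_{x\in D}\PP_x(\varsigma\wedge\zeta\ge T)\le e^{-L/\e^2}$ for small $\e$.
\end{lemma}

\begin{proof}
On this event $(Z^n,Y)$ belongs to the closed set of pairs such that $\varphi$ stays in $\Db$ and $|\varphi_t|\ge\rho$ for all $t\in Z\cap(1,T)$. By Theorem \ref{t:ldp}, it suffices to show that $T$ is bounded if such a pair has $I\le L+1$.

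For such a pair, $|\varphi_t-\varphi_s|\le C_L\sqrt\delta$ whenever $|t-s|\le\delta\le1$. The gaps longer than $\delta$ are bounded in number and in length, independently of $T$. If $t\in(1+\delta,T)$ lies outside these gaps, then $\pi_Z(t)\in Z\cap(1,T)$ and $|\varphi_t-\varphi_{\pi_Z(t)}|\le C_L\sqrt\delta$. For small $\delta$ this gives $|\varphi_t|\ge\rho/2$, and \eqref{eq:N} gives $\frac d{dt}N(\varphi_t)\le-\rho^2/16+C|u_t|^2$. The remaining times have bounded measure, and there the derivative is at most $C+C|u_t|^2$. Since $N$ and $\int|u|^2$ are bounded, so is $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:arr}]
Write $V=V_\alpha(\kappa)$.

(a) Take $T$ from Lemma \ref{l:linger} with $L=V_\circ$. Bound $\PP_x(\zeta\le T)$ by Theorem \ref{t:ldp} and \eqref{eq:prefix}. This gives
\begin{equation}\label{eq:cycle}
\sup_{|x|\le\rho}\PP_x(\zeta\le\varsigma)\le e^{-(V-C\rho-o(1))/\e^2}.
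\end{equation}
At most $t+1$ cycles begin by time $t$. So $\PP(\zeta\le t)$ is at most $t+1$ times the right side. We may assume $\eta<V$, since $V>0$ by the deterministic argument for Theorem \ref{t:phase}(a) below. Take $t=e^{(V-\eta)/\e^2}$ and $C\rho<\eta$.

(b) Fix $\eta>0$. From $x\in\Db$, follow the flow of $b$ for a fixed time that brings all of $\Db$ within distance $\eta$ of $0$. Then move linearly to $0$ in time $\eta$. Next follow a pair from $0$ to $\partial D$ with action at most $V+\eta$, and finally move along the outer normal for time $\eta$. Use the full schedule on the added pieces. These pairs have a common duration $T$, have action at most $V+C\eta$, and end outside $\Db$. By Theorem \ref{t:ldp},
\[\inf_{x\in D}\PP_x(\zeta\le T)\ge e^{-(V+C\eta+o(1))/\e^2}.\]
Make successive trials, each ending at the first sampling time more than $T$ after its start. By Wald's identity and the elementary renewal theorem, the conditional mean duration of a trial is at most $T+1$. The restart property gives $\E\zeta\le(T+1)e^{(V+C\eta+o(1))/\e^2}$.

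The last assertion follows from (a), (b) and Markov's inequality.
\end{proof}

Since $(\mathrm L_{\alpha,\infty})$ is always true, we always have
\begin{equation}\label{eq:always}
\E\zeta\le e^{(V_\circ+o(1))/\e^2}.
\end{equation}

\subsection{The Gain from a Gap: Proof of Theorem \ref{t:phase}}

A short gap of length $h$ costs $\kappa h^\alpha$. The next lemma shows that it saves at most a multiple of $h^2$, even along irregular paths.

\begin{lemma}\label{l:gain}
There is $C_0$ such that, for every pair $(Z,\varphi)$ with $\varphi([0,T])\subset\Db$ and $\varphi_T\in\partial D$,
\[
V_\circ\le\Act(Z,\varphi)+C_0|\varphi_0|+C_0\sum_{\text{gaps }G}|G|\,(|G|\wedge1).
\]
\end{lemma}

\begin{proof}
Assume $\Act(Z,\varphi)<\infty$. Let $U(x)$ be the infimum of $\Act$ over paths from $0$ to $x$ with the full schedule. Appending straight segments shows that $U$ is Lipschitz on bounded sets. Appending the segment from $\varphi_t$ to $\varphi_{t+h}$, run in time $sh$, and letting $h\to0$ shows that $\frac d{dt}U(\varphi_t)\le\mathsf F(\varphi_t,\dot\varphi_t)$ almost everywhere, where
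\[
\mathsf F(x,y)=\inf_{s>0}\frac s2\big|\sigma^{-1}(y/s-b)\big|^2=|\sigma^{-1}y|\,|\sigma^{-1}b|-\sigma^{-1}y\cdot\sigma^{-1}b .
\]
The function $\mathsf F$ is Lipschitz in $y$, uniformly for $x\in\Db$. It vanishes at $y=b$, and $\mathsf F(x,b+\sigma u)\le|u|^2/2$. Therefore
\[
\frac d{dt}U(\varphi_t)\le\min\{\tfrac12|u_t|^2,C_1|u_t|\}+C|\varphi_t-\varphi_{\pi_Z(t)}|.
\]
On a gap $G$ we have $\int_G|\varphi-\varphi_{\pi_Z}|\le C(|G|\wedge1)\int_G(1+|u|)$. For $|G|\le1$ this follows from $|\dot\varphi|\le C(1+|u|)$, and for $|G|>1$ from the boundedness of $D$. Let $\chi=|G|\wedge1$ on each gap $G$, and $\chi=0$ on $Z$. Then
\[
U(\varphi_T)-U(\varphi_0)\le\int_0^T\Big(\min\{\tfrac12|u|^2,C_1|u|\}+C_2\chi(1+|u|)\Big)dt .
\]
For a large constant $K$, the integrand is at most $|u|^2/2$ where $|u|\ge K$. Elsewhere it is at most $|u|^2/2+C_2(1+K)\chi$. Finally, $U(\varphi_T)\ge V_\circ$ and $U(\varphi_0)\le C|\varphi_0|$.
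\end{proof}

\begin{proof}[Proof of Theorem \ref{t:phase}]
(a) The function $V_\alpha$ is an infimum of nondecreasing affine functions, so only positivity needs proof. Suppose that a pair starts at $0$, stays in $\Db$ and has $I\le\eta\le\kappa\wedge1$. Its gaps have length at most $\delta=(\eta/\kappa)^{1/\alpha}$, so $|\varphi-\varphi_{\pi_Z}|^2\le C\delta$. By \eqref{eq:N} and Gronwall's inequality, $N(\varphi_t)\le C(\eta+\delta)$ for all $t$. For small $\eta$ the path cannot reach $\partial D$.

(b) Let $\kappa\ge\max\{C_0,V_\circ\}$, and take a pair in \eqref{eq:V} stopped at $\partial D$. If some gap has length at least $1$, then $I\ge\kappa\ge V_\circ$. Otherwise $|G|^2\le|G|^\alpha$ for every gap, and Lemma \ref{l:gain} gives $I\ge V_\circ$.

(c) Choose a Lebesgue point $t_0<0$ of $(P,\dot\varphi)$ with $\gamma_{t_0}>0$. Keep the path $\varphi$ and insert the single gap $(t_0,t_0+h)$. On this gap the drift changes by
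\[
c(\varphi_t,\varphi_{t_0})-b(\varphi_t)=-(t-t_0)D_2c(\varphi_{t_0},\varphi_{t_0})\dot\varphi_{t_0}+o(h).
\]
Expanding the square, $\Act$ changes by $-\gamma_{t_0}h^2/2+o(h^2)$. Cut off the remote past and use \eqref{eq:prefix}. This gives
\[
V_\alpha(\kappa)\le V_\circ-\tfrac12\gamma_{t_0}h^2+o(h^2)+\kappa h^\alpha,
\]
where $o(h^2)$ does not depend on $\kappa$. For any $\alpha$, take $h$ small and then $\kappa$ small. For $\alpha>2$ and any $\kappa<\infty$, take $h$ small.

For (d) and (e), note that at most $\zeta+1$ cycles begin before $\zeta$. By the restart property, for any event $E$,
\begin{equation}\label{eq:union}
\PP(E\text{ occurs from the start of some cycle begun before }\zeta)\le(\E\zeta+1)\sup_{|x|\le\rho}\PP_x(E).
\end{equation}

(d) Put $3\eta=V_\circ-V_\alpha(\kappa)>0$. Choose $\rho$ with $C_0\rho\le\eta$, then $T$ from Lemma \ref{l:linger} with $L=V_\circ$, and then $\delta$ with $C_0\delta T\le\eta$. Consider the pairs for which, at some $t\le T$, we have $\varphi_t\notin D$ and the truncation of $Z$ at $t$ has no gap longer than $\delta$. This set is closed. By Lemma \ref{l:gain}, its members with $|\varphi_0|\le\rho$ have $I\ge V_\alpha(\kappa)+\eta$. Let $E$ be the event that $\zeta\le\varsigma$, and that either $\zeta\ge T$ or $[0,\zeta]$ contains no $\delta$-blackout. Then $\sup_{|x|\le\rho}\PP_x(E)\le e^{-(V_\alpha(\kappa)+\eta-o(1))/\e^2}$. By \eqref{eq:union} and Theorem \ref{t:arr}(b), the probability that $E$ occurs in the last cycle tends to zero.

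(e) Fix $\kappa'\in(\kappa_c(\alpha),\kappa)$ and put $\eta=(\kappa-\kappa')\delta^\alpha$. Choose $\rho$ with $C\rho\le\eta/2$, where $C$ is as in \eqref{eq:prefix}. Take $T$ from Lemma \ref{l:linger} with $L=V_\circ+\eta$. The following bounds are uniform in $|x|\le\rho$.

Let $E_1$ be the event that $\zeta\le\varsigma$ and $[0,\zeta]$ contains a $\delta$-blackout. The pairs that visit $\R^d\setminus D$ and have a gap of length at least $\delta$ form a closed set. On it, the action with parameter $\kappa$ exceeds the action with parameter $\kappa'$ by at least $\eta$. Since $V_\alpha(\kappa')=V_\circ$, \eqref{eq:prefix} gives
\begin{equation}\label{eq:E1}
\PP_x(E_1)\le e^{-(V_\circ+\eta/2-o(1))/\e^2}.
\end{equation}
Let $E_2$ be the event that $\varsigma<\zeta$, that $[0,\varsigma]$ contains a $\delta$-blackout, and that the exit occurs within the next $\e^{-j}+1$ cycles. The first two requirements have probability at most $e^{-(\eta-o(1))/\e^2}$, by Lemma \ref{l:linger} and Theorem \ref{t:ldp}. By \eqref{eq:cycle} and the restart property, $E_2$ also satisfies \eqref{eq:E1}.

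A blackout lies within one cycle. So a $\delta$-blackout in $[\zeta-\e^{-j},\zeta]$ forces $E_1\cup E_2$ to occur from the start of some cycle begun before $\zeta$. Now apply \eqref{eq:union} and \eqref{eq:always}.
\end{proof}

\section{Proof of the Sharp Asymptotics}\label{s:sharp}

The assumptions of Theorem \ref{t:sharp} hold throughout this section. In particular $1/n\le C\e^2$. By Markov's inequality, $(\mathrm U_{1,\kappa})$ holds for every $\kappa\in(0,\lambda\omega)$. By Theorems \ref{t:arr}(a) and \ref{t:phase}(a), $\zeta$ therefore exceeds every fixed power of $1/\e$ with probability tending to one.

Let $\LL=\frac{\e^2}2\operatorname{tr}(a\nabla^2)+b\cdot\nabla$. The function $m(x)=\E_x\zeta_\circ$ belongs to $C^2(\Db)$, solves $\LL m=-1$ and vanishes on $\partial D$. Define
\[
g_*=1+\max_{\Db}m,\qquad g=g_*-m,\qquad v=\e^2\log\frac{g}{g(0)},\qquad p=\nabla v,\qquad r(x)=|x|+\e .
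\]
Thus $g\ge1$, $\LL g=1$, and $g=g_*$ on $\partial D$.

\begin{lemma}\label{l:g}
We have $|p|\le Cr$ and $|v|\le Cr^2$ on $\Db$. For every $K$ we have $g\le C_K\log(1/\e)$ on $\{|x|\le K\e\}$. Finally, $g_*\sim\E\zeta_\circ$, and the boundary value of $v$ tends to $V_\circ$.
\end{lemma}

\begin{proof}
Fix $x_0\in D$. Put $\varrho=\e^2/r(x_0)\le\e$ and $G(y)=g(x_0+\varrho y)$. Then
\[
\frac12\operatorname{tr}(a\nabla^2G)+\frac{\varrho}{\e^2}\,b\cdot\nabla G=\frac{\varrho^2}{\e^2}=\frac{\varrho^2}{\e^2g}\,G ,
\]
with coefficients evaluated at $x_0+\varrho y$. For $|y|\le2$ we have $|b|\le Cr(x_0)$, so the first order coefficient is bounded. Also $\varrho^2/(\e^2g)\le\varrho^2/\e^2\le1$, and the rescaled boundary is uniformly smooth. Theorem \ref{t:ell}(b), applied to $g_*-G$, gives $|\nabla G|\le C_1g_*$ for $|y|<1$, with $C_1\ge1$. Put $\theta=1/(2C_1)$. If $\operatorname{dist}(x_0,\partial D)\le\theta\varrho$, then $G(0)\ge g_*/2$, so $|\nabla G(0)|\le CG(0)$. Otherwise the same bound follows from Theorem \ref{t:ell}(a), applied to the homogeneous form of the equation. This proves $|p|\le Cr$.

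For a large constant $K_0$, Lemma \ref{l:N} gives $\LL\log N\le\LL N/N\le-1/C$ on $\Db\cap\{|x|\ge K_0\e\}$. So $X$ reaches $\partial D$ or the ball $\{|x|\le K_0\e\}$ in mean time at most $C\log(1/\e)$. Hence $\max_{\Db} m\le C\log(1/\e)+\max_{|x|\le K_0\e}m$. Thus $g\le C\log(1/\e)$ at some point of that ball. Since $|\nabla\log g|\le Cr/\e^2$, the bound extends to $\{|x|\le K\e\}$ with a constant $C_K$.

The last assertions follow from $g_*=m(0)+g(0)$ and Theorem \ref{t:FW}. In particular $v$ is bounded. Integrating $|p|\le Cr$ along segments from $0$ gives $|v|\le Cr^2$ near $0$, and hence on $\Db$.
\end{proof}

For $\delta\in(0,1)$ let $\G_s$ be the event that $t-\pi(t)\le\delta$ for all $t\in[s,\zeta)$. The proof is organized around the random measure
\begin{equation}\label{eq:mm}
\mm(ds)=\ind_{\{0\le s<\zeta\}}\,\ind_{\G_s}\,\frac1{g(Y_s)}\exp\Big(-\int_s^\zeta\frac{dt}{g(Y_t)}\Big)ds .
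\end{equation}
Its total mass is at most one. To interpret it, mark the time axis at rate $1/g(Y_s)$. Apart from the factor $\ind_{\G_s}$, the measure $\mm$ is the conditional law of the last mark before the exit.

Put $w(x)=g_*\E_x\mm([0,\tau_1))$. Splitting the time axis at the sampling times and restarting gives the exact identity
\begin{equation}\label{eq:key}
g_*\,\E\int h(\pi(s))\,\mm(ds)=\E\sum_{k<\nu_\zeta}h(\tau_k)\,w(Y_{\tau_k})\qquad\text{for measurable }h\ge0 .
\end{equation}
Three propositions allow us to evaluate both sides. Write $A_\pm=e^{M\Gamma_\pm/\omega}$.

\begin{proposition}\label{p:occ}
For $x\in D$, $t\in(0,\infty]$ and $S=\zeta\wedge t$,
\[
\E_x\int_0^S|Y_s|^2ds+\frac1n\E_x\sum_{k<\nu_S}|Y_{\tau_k}|^2\le C(1+\e^2\E_xS).
\]
\end{proposition}

\begin{proposition}\label{p:mass}
If $\lambda\omega>\kappa_c(1)$, then $\mm([\zeta-\e^{-6},\zeta])\to1$ in probability, for every $\delta\in(0,1)$.
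\end{proposition}

\begin{proposition}\label{p:w}
There is $\delta\in(0,1)$ such that $nw\le C$ on $D$ and, uniformly for $|x|\le\sqrt\e$,
\[\mu A_--o(1)\le nw(x)\le\mu A_++o(1).\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
Take $\delta$ from Proposition \ref{p:w}. Fix $z\ge0$, and put $h(s)=e^{-zs/g_*}$ and $\nu=\nu_\zeta$. By Proposition \ref{p:occ},
\[\frac1n\E\,\#\{k<\nu:|Y_{\tau_k}|>\sqrt\e\}\le\frac C\e+C\e\E\zeta=o(\E\zeta).\]
By \eqref{eq:wald},
\[
\frac\mu n\E\sum_{k<\nu}h(\tau_k)=\E\int_0^{\tau_\nu}h(\pi(s))ds=\E\int_0^\zeta h(s)ds+o(\E\zeta).
\]
Indeed, $\E\sum_{k\le\nu}\xi_k^2\le C\E\nu$. So $\E(\tau_\nu-\zeta)\le\E\xi_\nu/n\le C(\E\nu)^{1/2}/n$, and replacing $h(\pi(s))$ by $h(s)$ costs at most $Cz\E\nu/n^2$. Both are $o(\E\zeta)$ by \eqref{eq:count}. Now \eqref{eq:key} and Proposition \ref{p:w} give
\begin{equation}\label{eq:sandwich}
A_-\E\int_0^\zeta h\,ds-o(\E\zeta)\le g_*\,\E\int h(\pi(s))\,\mm(ds)\le A_+\E\int_0^\zeta h\,ds+o(\E\zeta).
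\end{equation}
For $z=0$ the middle term is at most $g_*$. If $\lambda\omega>\kappa_c(1)$, it equals $g_*(1+o(1))$ by Proposition \ref{p:mass}. Since $g_*\sim\E\zeta_\circ$, this proves (a), (b) and the first part of (c).

In the situation of (c) we have $A_-=A_+=:A$. Let $z>0$ and $\psi=\E e^{-z\zeta/g_*}$. Since $\e^{-6}=o(g_*)$, and $s-\pi(s)\le1$ for $\mm$-almost all $s$, the middle term of \eqref{eq:sandwich} is $g_*(\psi+o(1))$. Thus $\psi=A(1-\psi)/z+o(1)$, that is, $\psi\to A/(A+z)$. So $A\zeta/g_*$ converges in law to a standard exponential variable, while $\E\zeta\sim g_*/A$.
\end{proof}

\subsection{The Tilted System and One Sampling Interval}

We use the filtration generated by $W$ and enlarged at time $0$ by all the $\xi_i$. For $t\le\zeta$ put
\[
R_t=\frac{Y_t-Y_{\pi(t)}}{\e^2},\qquad\Delta_t=c(Y_t,Y_{\pi(t)})-b(Y_t),\qquad F_t=\frac{p(Y_t)\cdot\Delta_t}{\e^2},\qquad u_t=(\sigma^\top p)(Y_t).
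\]
Then
\begin{equation}\label{eq:F}
|\Delta_t|\le C\e^2|R_t|,\qquad|F_t|\le Cr(Y_t)|R_t| .
\end{equation}
Since $\LL g=1$, It\^o's formula gives, for $s\le t\le\zeta$,
\[
\frac{g(Y_t)}{g(Y_s)}\exp\Big(-\int_s^t\Big(\frac1{g(Y)}+F\Big)\Big)=\exp\Big(\frac1\e\int_s^tu\cdot dW-\frac1{2\e^2}\int_s^t|u|^2\Big).
\]
Let $\hP^s_x$ describe the system with the extra drift $(ap)(Y_t)$ switched on for $s\le t<\zeta$, the law of the $\xi_i$ being unchanged. Its driving Brownian motion is again called $W$. Write $\hP_x=\hP^0_x$. The restart property, \eqref{eq:wald} and \eqref{eq:count} hold under $\hP_x$.

Under all these measures the drift is bounded in $D$, uniformly in $\e$. As the noise is elliptic, $\zeta$ has finite mean for each fixed $\e$. Girsanov's theorem gives
\begin{equation}\label{eq:girs}
\E_x\Big[\frac{g(Y_S)}{g(Y_s)}e^{-\int_s^S1/g(Y)}\,\Xi;\ s<S\Big]=\hE^s_x\Big[e^{\int_s^SF}\,\Xi;\ s<S\Big]
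\end{equation}
for stopping times $S\le\zeta$ and random variables $\Xi\ge0$ measurable at time $S$.

For $1\le k\le\nu_\zeta$ let $\Omega_k$ be the supremum of $|R_t|$ over $\tau_{k-1}\le t<\tau_k\wedge\zeta$. Put $\ell=\tau_1\wedge\zeta$.

\begin{lemma}\label{l:one}
There is $\theta_0>0$ such that $e^{\theta_0(\xi_1+\Omega_1)}$ has mean at most $C$ under $\PP_x$ and $\hP^s_x$, for all $x\in D$ and $s\ge0$.
\end{lemma}

\begin{proof}
We have $\Omega_1\le C\xi_1/(n\e^2)+\e^{-1}\sup_{t\le\ell}|\int_0^t\sigma(Y)dW|$. Given $\xi_1$, the martingale $\e^{-1}\int_0^{\cdot\wedge\ell}\sigma(Y)dW$ has quadratic variation at most $C\xi_1/(n\e^2)\le C\xi_1$. Hence the conditional mean of $e^{\theta\Omega_1}$ is at most $Ce^{C(\theta+\theta^2)\xi_1}$. Take $\theta$ small and use $\lambda>0$.
\end{proof}

\subsection{The Time Spent near the Equilibrium: Propositions \ref{p:occ} and \ref{p:mass}}

\begin{proof}[Proof of Proposition \ref{p:occ}]
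By \eqref{eq:wald}, \eqref{eq:count} and Lemma \ref{l:one},
\[
\E_x\int_0^S|Y_s-Y_{\pi(s)}|^2ds\le\frac{\e^4}n\E_x\sum_{k<\nu_S}\xi_{k+1}\Omega_{k+1}^2\le C\e^4(\E_xS+1).
\]
The drift of $N(Y_s)$ is at most $-|Y_s|^2/2+C\e^2+C|Y_s-Y_{\pi(s)}|^2$. This proves the bound on the integral. For the sum, apply \eqref{eq:wald} to
\[
\frac1n\sum_{k<\nu_S}|Y_{\tau_k}|^2(\xi_{k+1}\wedge1)\le\int_0^S|Y_{\pi(s)}|^2ds+\frac Cn .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:mass}]
Divide time into blocks, each ending at the first sampling time more than $\e^{-2}$ after its start. Call a block \emph{bad} if it ends before $\zeta$ and the integral of $1/g(Y)$ over it is less than $1/\e$.

Apply Proposition \ref{p:occ} with $t=\e^{-2}$. From any starting point, the mean time spent in $\{|y|>K\e\}$ before $\zeta\wedge\e^{-2}$ is at most $C/(K\e)^2$. For large $K$, this time is at most $\e^{-2}/2$ with probability at least $1/2$. In that case the block is not bad, because $g\le C_K\log(1/\e)$ on $\{|y|\le K\e\}$. So each block is bad with conditional probability at most $1/2$. The probability that there are $\lceil\e^{-3}\rceil$ consecutive bad blocks is therefore at most $(\E\zeta+1)2^{-\e^{-3}}$. This tends to zero by \eqref{eq:always}.

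By Theorem \ref{t:phase}(e), with probability tending to one, $\zeta>\e^{-7}$ and $[\zeta-\e^{-7},\zeta]$ contains no $\delta$-blackout. On this event $\G_s$ holds for all $s\ge\zeta-\e^{-6}$, so
\[
\mm([\zeta-\e^{-6},\zeta])=1-\exp\Big(-\int_{\zeta-\e^{-6}}^\zeta\frac{dt}{g(Y_t)}\Big).
\]
On the same event the interval of integration contains more than $\lceil\e^{-3}\rceil$ consecutive complete blocks. Hence the integral is at least $1/\e$ with probability tending to one.
\end{proof}

\subsection{The Escape Path: Proof of Proposition \ref{p:w}}

The task is to evaluate $\exp(\int_0^\zeta F)$ under the tilted law. We first prove uniform integrability and then identify the limit.

\subsubsection{An instability function}

The tilted system may stay near $0$ for a long time before it escapes. We need to know that this period contributes little to $\int F$. Put $\hL=\LL+(ap)\cdot\nabla$. From $\LL g=1$ we get
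\begin{equation}\label{eq:Lv}
\hL v=\frac{\e^2}g+\frac12\,p\cdot ap .
\end{equation}

\begin{lemma}\label{l:Lambda}
There are functions $\Lambda=\Lambda_\e\in C^2(\Db)$ and a constant $c_1>0$ such that $|\Lambda|\le C(|x|+\sqrt\e)$, $|\nabla\Lambda|\le C\e^{-3/2}r$, and, for each fixed $\theta\ge0$ and all small $\e$,
\[
\hL\Lambda-\frac{\theta\e^2}2|\sigma^\top\nabla\Lambda|^2\ge c_1r\qquad\text{on }\Db .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{l:N}, $\hL N\le-|x|^2/2+C|p|^2+C\e^2$. So for a large constant $C_1$, \eqref{eq:Lv} and Lemma \ref{l:g} show that $\Psi=C_1v-N$ satisfies
\[
\hL\Psi\ge\tfrac14r^2-C_2\e^2,\qquad|\Psi|\le Cr^2,\qquad|\nabla\Psi|\le Cr .
\]
For $K\ge1$ define $f$ by $f(0)=0$ and $f'(y)=(y^2+K^2\e^4)^{-1/4}$. Then $|f(y)|\le2\sqrt{|y|}$, $f'\le1/\e$ and $|f''|\le f'/(K\e^2)$. For $\Lambda_1=f(\Psi)$ it follows that
\[
\hL\Lambda_1-\theta\e^2|\sigma^\top\nabla\Lambda_1|^2\ge f'(\Psi)\Big(\frac{r^2}4-C_2\e^2-\frac{Cr^2}K-C\theta\e r^2\Big)\ge f'(\Psi)\Big(\frac{r^2}8-C_2\e^2\Big),
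\]
if we fix $K$ large and take $\e$ small. Also $f'(\Psi)\ge1/(Cr)$. Hence there are constants $c_1,C_3>0$, independent of $\theta$, with
\begin{equation}\label{eq:L1}
\hL\Lambda_1-\theta\e^2|\sigma^\top\nabla\Lambda_1|^2\ge c_1r-C_3\e\,\ind_{\{r^2\le16C_2\e^2\}}.
\end{equation}
To remove the negative term, let $\Lambda_2=-\sqrt\e\,g^{-1/2}$. By \eqref{eq:Lv},
\[
\nabla\Lambda_2=\frac{\sqrt\e\,g^{-1/2}}{2\e^2}\,p,\qquad
\hL\Lambda_2=\sqrt\e\,g^{-1/2}\Big(\frac1{2g}+\frac{p\cdot ap}{8\e^2}\Big).
\]
If $2\theta\sqrt\e\le1$, then $\hL\Lambda_2-\theta\e^2|\sigma^\top\nabla\Lambda_2|^2\ge\frac12\sqrt\e\,g^{-3/2}$. By Lemma \ref{l:g} this exceeds $C_3\e$ on $\{r^2\le16C_2\e^2\}$. So $\Lambda=\Lambda_1+\Lambda_2$ satisfies the inequality. The bounds on $\Lambda$ and $\nabla\Lambda$ follow from the formulas above and $g\ge1$.
\end{proof}

\subsubsection{Moment bounds}

Define
\[
\A_t=\int_0^tr(Y_s)\,ds,\qquad\B_t=\int_0^tr(Y_s)|R_s|\,ds .
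\]
For small $\rho>0$ let $S_\rho$ be the first time at which $|Y|\ge\rho$, so that $S_\rho\le\zeta$.

\begin{lemma}\label{l:mom}
\begin{enumerate}
\item[(a)] We have $\hE_x[\A_\zeta+\B_\zeta]\le C$ for $x\in D$. For $|x|<\rho$ we have $\hE_x\B_{S_\rho}\le C(\rho+\sqrt\e)$, with $C$ independent of $\rho$.
\item[(b)] If $\delta$ is small enough, then $\sup_{x\in D}\hE_x\big[e^{2\int_0^\zeta|F|};\ \G_0\big]\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the first sampling interval,
\begin{equation}\label{eq:B}
\B_\ell\le\frac{r(x)}n\,\xi_1\Omega_1(1+\Omega_1)\qquad\text{and}\qquad\B_\ell\le C\ell\,\Omega_1 .
\end{equation}
Since $r(Y_{\pi(s)})\le r(Y_s)+\e^2|R_s|$ and $r\ge\e$, we have for $t\le\zeta$
\begin{equation}\label{eq:Sigma}
\Sigma_t:=\frac1n\sum_{k<\nu_t}r(Y_{\tau_k})(\xi_{k+1}\wedge1)\le\A_t+\e\B_t+\frac Cn .
\end{equation}
Under $\hP_x$ the drift of $\Lambda(Y)$ is $\hL\Lambda+\nabla\Lambda\cdot\Delta$, and \eqref{eq:F} gives
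\begin{equation}\label{eq:pert}
|\nabla\Lambda(Y_t)\cdot\Delta_t|\le C\sqrt\e\,r(Y_t)|R_t| .
\end{equation}

(a) Let $S=\zeta$ or $S=S_\rho$. It\^o's formula and Lemma \ref{l:Lambda} give
\[c_1\hE_x\A_S\le C(|x|+\hE_x|Y_S|+\sqrt\e)+C\sqrt\e\,\hE_x\B_S .\]
By \eqref{eq:wald}, \eqref{eq:B}, Lemma \ref{l:one} and \eqref{eq:Sigma},
\[\hE_x\B_S\le C\hE_x\Sigma_S\le C\hE_x\A_S+C\e\hE_x\B_S+C/n .\]
These means are finite for fixed $\e$, and the two inequalities imply (a).

(b) Choose $K$ with $2|F|\le Kr(Y)|R|$. Choose $\delta$ so small that $3K\B_\ell\le\theta_0\Omega_1/2$ on $\{\ell\le\delta\}$. For a constant $C'$ put $Q=C'r(x)(\xi_1\wedge1)/n$, which is at most $1$ for small $\e$. By \eqref{eq:B} and Lemma \ref{l:one},
\[
\hE_x\big[e^{3K\B_\ell-Q};\ell\le\delta\big]\le\hE_xe^{-Q}+\hE_x\big[3K\B_\ell\,e^{\theta_0\Omega_1/2}\big]\le1-\frac{C'r(x)\E(\xi_1\wedge1)}{2n}+\frac{Cr(x)}n .
\]
Here $C$ does not depend on $C'$. Fix $C'$ so that the right side is at most $1$. Iterating with the restart property and using Fatou's lemma, we get $\hE_x[e^{3K\B_\zeta-C'\Sigma_\zeta};\G_0]\le1$. By \eqref{eq:Sigma},
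\begin{equation}\label{eq:exp1}
\hE_x\big[e^{(3K-C'\e)\B_\zeta-C'\A_\zeta};\ \G_0\big]\le2 .
\end{equation}
Next take $\theta=C'/c_1$. By Lemma \ref{l:Lambda} and \eqref{eq:pert}, the process $\exp(-\theta\Lambda(Y_t)+C'\A_t-C\theta\sqrt\e\,\B_t)$, stopped at $\zeta$, is a supermartingale. Since $\Lambda$ is bounded,
\begin{equation}\label{eq:exp2}
\hE_x\,e^{C'\A_\zeta-C\theta\sqrt\e\,\B_\zeta}\le C .
\end{equation}
The Cauchy--Schwarz inequality, \eqref{eq:exp1} and \eqref{eq:exp2} give $\hE_x[e^{K\B_\zeta};\G_0]\le C$ for small $\e$.
\end{proof}

\subsubsection{Averaging along the escape path}

\begin{lemma}\label{l:limit}
Let $x_\e\to0$. Then $\hP_{x_\e}(\G_0)\to1$, and the distance from $\int_0^\zeta F_t\,dt$ to the interval $[M\Gamma_-/\omega,M\Gamma_+/\omega]$ tends to zero in $\hP_{x_\e}$-probability.
\end{lemma}

\begin{proof}
We drop the subscript $x_\e$. By Lemma \ref{l:mom}(a), $r\ge\e$ and \eqref{eq:count},
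\begin{equation}\label{eq:apriori}
\hE\zeta\le C/\e,\qquad\hE\nu_\zeta\le Cn/\e,\qquad\hE\int_0^\zeta|\Delta|\le C\e .
\end{equation}
In Steps 1 and 2, $o(1)$ denotes an error whose supremum over $0\le s\le t\le\zeta$ tends to zero in probability.

\emph{Step 1: the path.} If an integrand is bounded, then $\e$ times its stochastic integral is $o(1)$, by \eqref{eq:apriori} and Doob's inequality. Also $\e^2\zeta=o(1)$. Apply It\^o's formula to $Y$, to $v(Y)$ and to $N(Y)$. With \eqref{eq:Lv} and Lemmas \ref{l:g} and \ref{l:N}, we obtain
\begin{gather}
Y_t-Y_s=\int_s^t\big(b(Y)+\sigma(Y)u\big)+o(1),\qquad\frac12\int_0^\zeta|u|^2=V_\circ+o(1),\label{eq:a1}\\
|Y_t|^2\le C\int_0^t|u|^2+o(1).\label{eq:a2}
\end{gather}

\emph{Step 2: the sampling.} Let $\eta_k$ be any of $\xi_k$, $\xi_k^2$, $\xi_k^3$ and $\xi_k\Omega_k^2$. By Lemma \ref{l:one}, its conditional second moment given $\HH_{k-1}$ is bounded on $\{k\le\nu_\zeta\}$. Doob's inequality and \eqref{eq:wald} give
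\[
\hE\max_{j\le\nu_\zeta}\Big|\frac1n\sum_{k\le j}\big(\eta_k-\hE[\eta_k\mid\HH_{k-1}]\big)\Big|^2+\hE\max_{k\le\nu_\zeta}\frac{\eta_k^2}{n^2}\le\frac{C\hE\nu_\zeta}{n^2}\le\frac C{n\e}\to0 .
\]
For $\eta_k=\xi_k$, this shows that $[s,t]$ contains $n((t-s)/\mu+o(1))$ sampling times. It also shows that $t-\pi(t)=o(1)$. Hence $\hP(\G_0)\to1$, and by \eqref{eq:a1},
\begin{equation}\label{eq:a3}
Y_t-Y_{\pi(t)}=o(1).
\end{equation}
Let $e_t=n(\tau_k-t)$ for $t\in[\tau_{k-1},\tau_k)$ be the rescaled residual life. Over that interval, $e$ and $e^2$ have integrals $\xi_k^2/(2n)$ and $\xi_k^3/(3n)$. The integral of $|R|^2$ over its part before $\zeta$ is at most $\xi_k\Omega_k^2/n$. Therefore
\begin{equation}\label{eq:a4}
\int_s^te=M(t-s)+o(1),\qquad\int_s^t(e^2+|R|^2)\le C(t-s)+o(1).
\end{equation}
Let $\beta=b(Y)+\Delta+\sigma(Y)u$ be the drift of $Y$. The product $e_tR_t$ is continuous and vanishes at the sampling times. Integration by parts gives
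\[
\int_s^tR=\frac1{n\e^2}\int_s^te\beta+\frac1{n\e}\int_s^te\,\sigma(Y)\,dW-\frac{e_tR_t-e_sR_s}n .
\]
The last term is at most $2\max_k\xi_k(1+\Omega_k^2)/n=o(1)$ in norm. The martingale has mean quadratic variation at most $C(n\e)^{-2}\hE\nu_\zeta/n\le C\e$. Thus
\begin{equation}\label{eq:a5}
\int_s^tR=\frac1{n\e^2}\int_s^te\beta+o(1).
\end{equation}

\emph{Step 3: the limit.} Suppose that, along a sequence, the distance in the statement exceeds some $\eta>0$ with probability at least $\eta$. By Lemma \ref{l:mom}(a) and \eqref{eq:F}, we can fix $\rho$ so that $\hP(\int_0^{S_\rho}|F|>\eta/2)\le\eta/2$ for small $\e$. We can then select one sample path for each small $\e$ in the sequence, so that the distance exceeds $\eta$, $\int_0^{S_\rho}|F|\le\eta/2$, and the errors in \eqref{eq:a1}--\eqref{eq:a5} tend to zero. The rest of the argument is deterministic.

Since $|u|\le C(|Y|+\e)$, \eqref{eq:a2} and Gronwall's inequality show that $\zeta\to\infty$. Shift time so that the exit occurs at time $0$, and extend $Y$ by a constant and $u$ by zero to the left. By \eqref{eq:a1} and Lemma \ref{l:compact}, along a subsequence, $Y$ converges locally uniformly to an instanton $\varphi$, and $u\to\sigma(\varphi)^\top P$ strongly in $L^2(-\infty,0)$.

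Choose $T$ so large that $(M/\omega)\int_{-\infty}^{-T}|\gamma|\le\eta/4$ and $C\int_{-\infty}^{-T}|\sigma(\varphi)^\top P|^2<\rho^2$, with $C$ from \eqref{eq:a2}. Then eventually $|Y|<\rho$ up to time $-T$. So the times before $-T$ contribute at most $\eta/2$ to $\int|F|$.

In $L^2(-T,0)$ we have $p(Y)\to P$ and $\beta\to\dot\varphi$ strongly, using \eqref{eq:a3}. By \eqref{eq:a4}, $e\to M$ weakly and $R$ is bounded in this space. Hence \eqref{eq:a5} shows that $R\to(M/\omega)\dot\varphi$ weakly. By \eqref{eq:a3} and Taylor's formula,
\[
F_t=-p(Y_t)\cdot\big(D_2c(\varphi_t,\varphi_t)+o(1)\big)R_t
\]
uniformly on $[-T,0]$. Therefore $\int_{-T}^0F\to(M/\omega)\int_{-T}^0\gamma$. Altogether $\limsup|\int F-M\Gamma(\varphi)/\omega|\le3\eta/4$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:w}]
Take $\delta$ so small that Lemma \ref{l:mom}(b) holds and that $\int_0^\ell|F|\le\theta_0\Omega_1/2$ on $\{\ell\le\delta\}$. Put
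\[
q(x)=\hE_x\big[e^{\int_0^\zeta F};\ \G_0\big]\quad\text{for }x\in D,\qquad q=1\quad\text{on }\partial D .
\]
By Lemma \ref{l:mom}(b), $q\le C$ and the variables $e^{\int_0^\zeta F}\ind_{\G_0}$ are uniformly integrable. So Lemma \ref{l:limit} gives
\begin{equation}\label{eq:q}
A_--o(1)\le q(x)\le A_++o(1)\qquad\text{uniformly for }|x|\le2\sqrt\e .
\end{equation}
By \eqref{eq:girs}, $g_*\E_x[e^{-\int_0^\zeta1/g(Y)};\G_0]=g(x)q(x)$ on $\Db$. For $s<\ell$ we have $\G_s=\{\ell\le\delta\}\cap\G_\ell$. Restart at $\tau_1$ and apply \eqref{eq:girs} again, now on $[s,\ell]$:
\begin{align*}
nw(x)&=n\int_0^\infty\E_x\Big[\frac{g(Y_\ell)}{g(Y_s)}e^{-\int_s^\ell1/g(Y)}q(Y_\ell);\ s<\ell\le\delta\Big]ds\\
&=\int_0^\infty\hE_x^{\,y/n}\Big[e^{\int_{y/n}^\ell F}q(Y_\ell);\ y<n\ell,\ \ell\le\delta\Big]dy .
\end{align*}
By Lemma \ref{l:one} and the Cauchy--Schwarz inequality, the last integrand is at most $C\PP(\xi_1>y)^{1/2}$. This is integrable, so $nw\le C$.

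Now let $|x|\le\sqrt\e$. By Lemma \ref{l:one}, with probability tending to one, uniformly in $x$ and $y$, we have $\ell=\xi_1/n\le\delta$ and $|Y_\ell|\le2\sqrt\e$. Also $\int_0^\ell|F|\le C\xi_1\Omega_1/n\to0$ in probability. By uniform integrability and \eqref{eq:q}, the integrand lies between $A_-\PP(\xi_1>y)-o(1)$ and $A_+\PP(\xi_1>y)+o(1)$. Dominated convergence and $\int_0^\infty\PP(\xi_1>y)dy=\mu$ finish the proof.
\end{proof}

\section{An Explicit Threshold in the Linear Case}\label{s:ex}

We prove \eqref{eq:example}. Here $d=1$, $c(y,z)=-kz$, $\sigma=1$, $D=(-1,1)$ and $H(x)=x$. Under continuous feedback,
\begin{equation}\label{eq:sq}
\frac12u^2=\frac d{dt}(k\varphi^2)+\frac12(u-2k\varphi)^2 .
\end{equation}
So $V_\circ=k$, and the instantons are $\varphi_t=\pm e^{kt}$, with $P=2k\varphi$. Both have $\gamma_t=2k^3e^{2kt}$ and $\Gamma=k^2$.

\begin{proposition}\label{p:ex}
In this example $\kappa_c(1)=k^2/2$, and $V_1(\kappa)\le\sqrt{2\kappa}$ for all $\kappa$.
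\end{proposition}

\begin{proof}
Move linearly from $0$ to $1$ during one gap of length $h$. The action is $1/(2h)+\kappa h$, whose minimum is $\sqrt{2\kappa}$. This is less than $k$ when $\kappa<k^2/2$.

Conversely, take any pair from $0$ to $\partial D$ that stays in $[-1,1]$. On a gap of length $h$, along which $\varphi$ moves from $x$ to $y$, the Cauchy--Schwarz inequality gives
\[
\frac12\int u^2\ge\frac{(y-x+khx)^2}{2h}=\frac{(y-x-khy)^2}{2h}+\Big(k-\frac{k^2h}2\Big)(y^2-x^2)\ge k(y^2-x^2)-\frac{k^2}2h .
\]
On $Z$ itself \eqref{eq:sq} holds almost everywhere. Adding these bounds gives $I\ge k+(\kappa-k^2/2)\sum_G|G|$. So $V_1(\kappa)=k$ for $\kappa\ge k^2/2$.
\end{proof}

For the ideal system, Laplace's method gives
\[
\E\zeta_\circ=\frac2{\e^2}\int_0^1e^{ky^2/\e^2}\int_0^ye^{-kz^2/\e^2}dz\,dy\sim\frac{\sqrt\pi\,\e}{2k^{3/2}}\,e^{k/\e^2}.
\]
The first line of \eqref{eq:example} now follows from Corollary \ref{c:poisson} and Proposition \ref{p:ex}. The second follows from Theorem \ref{t:arr}(b) on letting $\kappa\searrow\omega$. In particular, if $\e^{-1}\ll n\ll\e^{-2}$, the sampling drift of \cite{IK} vanishes in the limit, yet the mean exit time drops from $e^{(k+o(1))/\e^2}$ to at most $e^{o(1)/\e^2}$.

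\end{document}
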